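# The Geometry of Nearest Neighbor Classifiers: Power Diagram Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a nearest neighbor (NN) classifier can compensate for low numerical precision by storing polynomially more prototypes. Viewing the classifier as a *power diagram*, the partition induced by a max-affine function, we show that it cannot. We give an explicit Boolean function of $n$ variables that fewer than $n$ real prototypes represent exactly, yet that requires $2^{\Omega(\sqrt n)}$ prototypes when their coordinates are fixed-point numbers with $c\sqrt n$ bits, for an absolute constant $c>0$. The order of the exponent is optimal for this function. This settles the open questions of whether large weights add power to NN representations and to linear decision lists. For decision lists we determine the trade-off between length and weight for this function up to a polynomial factor. The lower bound extends to hierarchical subdivisions of any depth. We also show that the radii of a power diagram on the Boolean cube can be removed by doubling the number of cells, which answers the question of whether NN representations are weaker than min-plus threshold functions.

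## 1 Introduction

Many classifiers store labeled prototypes and return the label of the one closest to the input. Their memory is governed by two quantities: the number of prototypes and the number of bits per coordinate. In threshold networks the second quantity is inessential, since one extra layer and polynomially more units simulate arbitrary weights by small integers [7]. It is natural to ask whether extra prototypes can play the same role.

Hajnal, Liu and Turán [9] formalized the number of prototypes needed to represent a Boolean function. Kilic, Sima and Bruck [11] showed that several functions that normally require large weights, including integer comparison, have small representations of low precision. DiCicco, Podolskii and Reichman [4] connected NN representations to the min-plus threshold functions of Hansen and Podolskii [10] and to linear decision lists [14]. Their paper records three open questions:

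- **Q1.** Up to fixing and duplicating variables, are real prototypes stronger than Boolean ones? Equivalently, do large weights add power to min-plus threshold functions?
- **Q2.** Do large weights add power to linear decision lists? This was asked in [3].
- **Q3.** Are NN representations strictly weaker than min-plus threshold functions?

The standard exponential lower bounds for these classes use sign-rank or the absence of large monochromatic rectangles [3, 4, 9, 10]. *Both methods apply to arbitrary real weights, so neither can detect the cost of low precision.* Recent work on NN and min-plus representations also includes [1, 13].

Our starting point is the observation of Balestriero, Cosentino, Aazhang and Baraniuk [2] that max-affine units, and whole layers of them, partition space into power diagrams. A power diagram is the projection of the graph of a convex function, and we can sweep that graph from the top down. At low precision the sweep visits only a few combinatorial rectangles per cell. We construct a decision boundary along which every rectangle makes exponentially little progress.

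Our contributions are as follows.

1. We answer Q3 negatively: a power diagram on the Boolean cube can be replaced by a Voronoi diagram in the same dimension with twice as many cells (Section 4).
2. We answer Q1 and Q2 positively, with an exponential separation and a matching upper bound on the exponent (Section 5).
3. We show that, for decision lists computing our function, each bit removed from the weights doubles the optimal length, up to one overall polynomial factor (Section 5.3).
4. We extend the lower bound to layers of units, to voting among several neighbors, and to subdivisions of any depth (Section 6).

All proofs appear in the appendix.

## 2 Background on Nearest Neighbor Classifiers and Decision Lists

Throughout, $f:\{0,1\}^n\to\{0,1\}$, logarithms are binary, and $W\ge1$.

**Definition 1.** An *NN representation* of $f$ is a finite set of labeled prototypes in $\mathbb R^n$ such that, for every $z\in\{0,1\}^n$, all prototypes at minimum Euclidean distance from $z$ have label $f(z)$. It has *precision* $p$ if every coordinate is an integer multiple of $2^{-p}$ of absolute value at most $2^p$.

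A *linear decision list* of length $\ell$ is a sequence of $\ell$ labeled halfspaces followed by a default label. It returns the label of the first halfspace containing the input. It has *weight* $W$ if all normal vectors have integer entries in $[-W,W]$.

A *min-plus threshold function* has the form $\mathbb 1[\min_i L_i(z)\le\min_j L'_j(z)]$, where the $L_i$ and $L'_j$ are affine with integer coefficients.

We use the class names of [4]. The classes $\mathsf{NN}$, $\mathsf{LDL}$ and $\mathsf{mpPTF}(\infty)$ contain the function families that have polynomial-size representations of these three kinds. The classes $\widehat{\mathsf{LDL}}$ and $\mathsf{mpPTF}(\mathrm{poly})$ also require polynomially bounded coefficients, and $\mathsf{HNN}$ requires Boolean prototypes. A bar denotes closure under fixing and duplicating variables.

**Theorem 1** ([4, Theorem 1]). $\overline{\mathsf{NN}}=\mathsf{mpPTF}(\infty)$ and $\overline{\mathsf{HNN}}=\mathsf{mpPTF}(\mathrm{poly})$.

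We use this theorem only to translate our results into these class names.

## 3 Background on Power Diagrams and Max-Affine Splines

Given affine *scores* $E_r(z)=\langle a_r,z\rangle+c_r$ for $r=1,\dots,R$, the max-affine spline $\max_r E_r$ assigns each input to the cell of largest score. Since
$$\|z-a_r\|^2-\big(2c_r+\|a_r\|^2\big)=\|z\|^2-2E_r(z),$$
these cells form a *power diagram* (PD) with centroids $a_r$ and radii $2c_r+\|a_r\|^2$ [2]. Equal radii give a Voronoi diagram.

**Definition 2.** A PD with labeled cells *represents* $f$ if, at every $z\in\{0,1\}^n$, all cells of maximum score have label $f(z)$. It has *weight* $W$ if each $a_r$ has integer entries in $[-W,W]$. The offsets $c_r$ may be arbitrary reals.

Prototypes $P_r$ of precision $p$ give a PD of weight $4^p$, with scores $2^p(\langle P_r,z\rangle-\|P_r\|^2/2)$.

A min-plus threshold function is represented by the scores $1-2L_i$ with label 1 and $-2L'_j$ with label 0. Conversely, perturbing the coefficients of a representing PD to rationals and scaling them yields a min-plus threshold function of the same size.

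## 4 Power Diagram of a Nearest Neighbor Classifier

We first show that the radii of a PD matter little on the cube. We then describe what low precision imposes on its centroids.

### 4.1 Removing the Radii

A PD is a slice of a Voronoi diagram in one more dimension [2, Figure 1]. The simulation in [4] accordingly spends one extra variable. We avoid that variable by treating the cube as two parallel facets and lifting the centroids outward from each facet.

**Theorem 2.** If a PD with $R$ cells represents $f$, then $f$ has an NN representation with at most $2R$ prototypes. If all coefficients of the scores, including the offsets, are integers in $[-W,W]$, then precision $\log(nW)+9$ suffices.

**Corollary 1.** $\mathsf{NN}=\overline{\mathsf{NN}}=\mathsf{mpPTF}(\infty)$.

### 4.2 Level Sets at Finite Precision

Let $n$ be even, and split the input into halves $z=(x,y)$. We call $x$ a *row* and $y$ a *column*. A *rectangle list* for $f$ is a sequence of labeled product sets $A\times B$ covering the cube, such that the first set containing $z$ has label $f(z)$. These are the rectangle overlays of [12].

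**Lemma 1.** A PD with $R$ cells and weight $W$ yields a rectangle list of length at most $R(nW)^2$. A linear decision list of length $\ell\ge1$ and weight $W$ yields one of length at most $2\ell nW$.

This is a level-by-level sweep, as in [4, Lemma 1]. It remains to find a function that has few real prototypes but no short rectangle list.

## 5 Precision of a Power Diagram

We proceed in three steps. We define the function (Section 5.1), bound what one rectangle can do along its decision boundary (Section 5.2), and derive the separation (Section 5.3).

### 5.1 A Layer of Gated Comparisons

Fix an integer $b\ge1$, and set
$$M=2^b,\qquad s=10b,\qquad m=2s,\qquad n=2s(m+b)=420b^2 .$$
Each half of the input consists of $s$ blocks. Block $j$ of the first half contains gate bits $\alpha_{j,1},\dots,\alpha_{j,m}$ and the $b$ binary digits of a value $v_j\in\{0,\dots,M-1\}$. Block $j$ of the second half contains gate bits $\beta_{j,1},\dots,\beta_{j,m}$ and a value $w_j$.

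**Definition 3.** $F_b(z)=1$ if and only if some pair $(j,i)$ satisfies $\alpha_{j,i}=\beta_{j,i}=1$ and $v_j\ge w_j$.

Equivalently, $F_b$ tests whether at least one of the $sm$ units
$$g_{j,i}(z)=v_j-w_j-M(2-\alpha_{j,i}-\beta_{j,i}) \tag{1}$$
is nonnegative. Its negative class is therefore cut out by a single convex polyhedron.

**Proposition 1.**

(a) $F_b$ has an NN representation with $200b^2+1$ real prototypes.

(b) For each $W\in\{1,2,4,\dots,2^b\}$, the function $F_b$ is the indicator of a union of at most $n2^b/W$ halfspaces of weight $W$.

(c) $F_b$ has an NN representation with $O(n)$ prototypes of precision $b+O(\log n)$, and one with $O(n2^b)$ prototypes of precision $O(\log n)$.

### 5.2 Rectangles Along the Decision Boundary

Restrict attention to inputs with exactly one gate bit equal to 1 in each block of each half. A block is then a symbol in
$$\Omega=[m]\times\{0,\dots,M-1\},$$
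consisting of a *position* and a *value*. Rows and columns both range over $\Omega^s$, which we equip with the uniform probability measure $\mu$.

Call $(x,y)$ *ordered* if $\mathrm{val}(x_j)\le\mathrm{val}(y_j)$ in every block where $\mathrm{pos}(x_j)=\mathrm{pos}(y_j)$. Every pair $(x,x)$ is ordered. On ordered pairs,
$$F_b(x,y)=1\iff x_j=y_j\text{ for some }j. \tag{2}$$

We show that if $F_b$ is constant on the ordered pairs of a rectangle, then a few rows and columns cover all those pairs. The two labels require different arguments. For label 1, lowering the values destroys every tie.

**Lemma 2.** Suppose $F_b=1$ on all ordered pairs in $A\times B$. Then the rows occurring in these pairs have measure at most $s/M$.

For label 0, we try to create a tie in a fresh block. A *pattern* $\kappa$ assigns symbols to a set of blocks $\mathrm{dom}\,\kappa\subseteq[s]$.

**Definition 4.** Let $A\subseteq\Omega^s$.

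- A pattern $\kappa$ is *free* for $A$ if, for every $q\in[m]^s$, some $x\in A$ extends $\kappa$ and has $\mathrm{pos}(x_i)\ne q_i$ for all $i\notin\mathrm{dom}\,\kappa$.
- It is *rich* for $A$ if $|\mathrm{dom}\,\kappa|<s/2$ and, for every $j\notin\mathrm{dom}\,\kappa$, more than half of the symbols $\omega\in\Omega$ make $\kappa\cup\{j\mapsto\omega\}$ free for $A$.

Let $\mathrm{Poor}(A)$ be the set of elements of $A$ that extend no pattern rich for $A$.

**Lemma 3.** Every $A\subseteq\Omega^s$ satisfies $\mu(\mathrm{Poor}(A))\le(3/4)^{s/4}\le 1/M$.

**Lemma 4.** Suppose $F_b=0$ on all ordered pairs in $A\times B$. Then each such pair $(x,y)$ has $x\in\mathrm{Poor}(A)$ or $y\in\mathrm{Poor}(B)$.

Deleting these rows and columns, one rectangle at a time, gives the central bound.

**Theorem 3.** Every rectangle list for $F_b$ has length at least $2^b/s$.

Discarding exceptional rows and columns is a device from lifting theorems in communication complexity [6, 8], and free patterns resemble the cores of sunflowers [5]. What is specific to our argument is the restriction to ordered pairs. It lets a sunflower argument for one label work together with an antichain argument for the other.

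### 5.3 Cells Versus Bits

Combining Theorem 3 with the sweep of Lemma 1 gives our main result.

**Theorem 4.** The function $F_b$, which has $n=420b^2$ variables, satisfies the following bounds.

(a) Every PD of weight $W$ representing $F_b$ has at least $2^b/(n^3W^2)$ cells.

(b) Every NN representation of precision $p$ has at least $2^{b-4p}/n^3$ prototypes.

(c) Every linear decision list of weight $W$ has length at least $2^b/(n^2W)$.

Together with Proposition 1, part (b) shows that the optimal number of prototypes is $2^{\Theta(\sqrt n)}$ throughout the range $C\log n\le p\le b/5$, for an absolute constant $C$. It falls to $O(n)$ at precision $b+O(\log n)$. Thus *reducing the number of bits by a constant factor can increase the number of prototypes exponentially.*

For decision lists the trade-off is sharper. For $W\in\{1,2,4,\dots,2^b\}$, the optimal length $\ell(W)$ satisfies
$$\frac1{n^2}\cdot\frac{2^b}{W}\ \le\ \ell(W)\ \le\ n\cdot\frac{2^b}{W}.$$

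**Corollary 2.** The following inclusions are strict:
$$\widehat{\mathsf{LDL}}\subsetneq\mathsf{LDL},\qquad \mathsf{mpPTF}(\mathrm{poly})\subsetneq\mathsf{mpPTF}(\infty),\qquad \overline{\mathsf{HNN}}\subsetneq\overline{\mathsf{NN}}.$$

## 6 Precision of Layers and Subdivisions

### 6.1 Layers and Votes

The joint partition of several max-affine units is one PD, whose centroids are sums of the units' centroids [2]. The same summation describes the set of $k$ nearest prototypes [4, Theorem 3]. Since sums increase the weight only slightly, our bound carries over.

**Proposition 2.**

(a) Suppose $F_b$ is determined by the winning pieces of $K$ max-affine units, each with $R$ pieces, weight $W$, and no ties on the cube. Then $R^K\ge 2^b/(n^3K^2W^2)$.

(b) Suppose that, among $N$ prototypes of precision $p$, the set of the $k$ nearest is unique at every input and determines $F_b$. Then $N^k\ge2^{b-4p}/(n^3k^2)$.

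### 6.2 Power Diagram Subdivision

A *subdivision of weight $W$* is a rooted tree with a PD of weight $W$ at each internal node and a label at each leaf. An input moves to the child corresponding to its cell, with ties resolved by a fixed priority. Oblique decision trees and hierarchical prototype classifiers are examples.

**Theorem 5.** A subdivision of weight $W$ that computes $F_b$, whatever its depth, has at least
$$\big(2^b/s\big)^{1/(1+2\log(2nW))}$$
leaves. For polynomially bounded $W$, this is $2^{\Omega(\sqrt n/\log n)}$.

Here the weight bound applies to the centroids as expressed in the input space. The theorem counts cells, and it does not bound the number of units in a deep network.

## 7 Conclusions

On the Boolean cube, the radii of a power diagram are worth at most a factor of two in the number of cells. The precision of its centroids can be worth an exponential factor, even when one class is a single polyhedron and even when the cells are arranged hierarchically.

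Our bounds concern exact representation in fixed-point arithmetic. They do not cover approximation under a distribution, floating-point coordinates with large exponents, or coordinates with unrelated denominators. They also leave open the conjecture of [11] that every *single* threshold function has a small representation of logarithmic resolution.

## References

[1] M. Anthony. Counting and covering in nearest-neighbour representations of Boolean functions. arXiv:2609.23094, 2026.

[2] R. Balestriero, R. Cosentino, B. Aazhang, R. Baraniuk. The geometry of deep networks: Power diagram subdivision. arXiv:1905.08443, 2019.

[3] A. Chattopadhyay, M. Mahajan, N. Mande, N. Saurabh. Lower bounds for linear decision lists. *Chicago Journal of Theoretical Computer Science*, 2020.

[4] M. DiCicco, V. Podolskii, D. Reichman. Nearest neighbor complexity and Boolean circuits. *ITCS*, 2025. Numbering follows arXiv:2402.06740.

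[5] P. Erdős, R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 1960.

[6] A. Garg, M. Göös, P. Kamath, D. Sokolov. Monotone circuit lower bounds from resolution. *STOC*, 2018.

[7] M. Goldmann, J. Håstad, A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity*, 1992.

[8] M. Göös, P. Kamath, T. Pitassi, T. Watson. Query-to-communication lifting for $\mathsf{P}^{\mathsf{NP}}$. *CCC*, 2017.

[9] P. Hajnal, Z. Liu, G. Turán. Nearest neighbor representations of Boolean functions. *Information and Computation*, 2022.

[10] K. A. Hansen, V. Podolskii. Polynomial threshold functions and Boolean threshold circuits. *Information and Computation*, 2015.

[11] K. M. Kilic, J. Sima, J. Bruck. Nearest neighbor representations of neurons. 2024.

[12] P. Papakonstantinou, D. Scheder, H. Song. Overlays and limited memory communication. *CCC*, 2014.

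[13] L. Redina. Local modifications of nearest-neighbor and min-plus representations. arXiv:2611.13787, 2026.

[14] G. Turán, F. Vatan. Linear decision lists and partitioning algorithms for the construction of neural networks. *Foundations of Computational Mathematics*, 1997.

## A Proofs

### A.1 Proof of Theorem 2 and Corollary 1: Removing the Radii

Let $W\ge1$ bound the absolute values of all coefficients, which may be real for now. Write $z=(z',t)$, where $t$ is the last bit, and write
$$E_r(z',t)=\langle a'_r,z'\rangle+c_{r,t}.$$
Then $|c_{r,t}|\le2W$, and $|E_r|\le2nW$ on the cube.

Let $\varepsilon$ be the power of two with $1/(64nW)<\varepsilon\le1/(32nW)$. For each $r$ and each $t\in\{0,1\}$, define
$$h_{r,t}=\big(1-2\varepsilon c_{r,t}-\varepsilon^2\|a'_r\|^2\big)^{1/2}\in[0.9,1.1],\qquad P_{r,t}=\big(\varepsilon a'_r,\ t+(2t-1)h_{r,t}\big).$$
Give $P_{r,t}$ the label of cell $r$. Expanding the squares at $z=(z',t)$ gives
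$$\|z-P_{r,t}\|^2=\|z'\|^2+1-2\varepsilon E_r(z',t),$$
$$\|z-P_{r,1-t}\|^2=\|z'\|^2+1-2\varepsilon E_r(z',1-t)+1+2h_{r,1-t}.$$
Since $|2\varepsilon E_r|\le1/8$, every quantity of the second kind exceeds every quantity of the first kind by more than 2. The nearest prototypes are therefore exactly the $P_{r,t}$ for which $E_r(z)$ is maximal. They all have label $f(z)$.

Now suppose the coefficients are integers. Every wrongly labeled prototype then has squared distance at least $2\varepsilon$ above the minimum. Round each $h_{r,t}$ to the nearest multiple of $\varepsilon/8$. Each squared distance changes by at most $5\varepsilon/16<\varepsilon$, so the representation remains correct. All coordinates are now multiples of $\varepsilon/8$ of absolute value at most 3, which gives the stated precision.

In either case, prototypes that are never nearest can be deleted. This removes any coincident prototypes with opposite labels.

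By Section 3, it follows that $\mathsf{NN}=\mathsf{mpPTF}(\infty)$. Theorem 1 supplies the remaining equality in Corollary 1. ∎

### A.2 Proof of Lemma 1: Level Sets

Write $E_r(x,y)=u_r(x)+u'_r(y)+c_r$, where $u_r$ and $u'_r$ are the linear parts on the two halves. Each takes at most $nW/2+1\le nW$ values on Boolean inputs.

For every cell $r$ and every pair of values $(\sigma,\tau)$, form the rectangle
$$\{x:u_r(x)=\sigma\}\times\{y:u'_r(y)=\tau\}.$$
Give it the label of $r$ and the height $\sigma+\tau+c_r$. An input $z$ lies in exactly one rectangle for each $r$, and that rectangle has height $E_r(z)$. List all rectangles by decreasing height. The first one containing $z$ comes from a cell of maximum score, so its label is correct.

For a decision list, the halfspace $u(x)+u'(y)\ge\theta$ is the union, over the values $\sigma$ of $u$, of the rectangles $\{u=\sigma\}\times\{u'\ge\theta-\sigma\}$. Replace each halfspace by these rectangles, and append the whole cube with the default label. The resulting length is at most $\ell nW+1\le2\ell nW$. ∎

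### A.3 Proof of Proposition 1: Upper Bounds

(a) The functions in (1) are integer valued on the cube, and $g_{j,i}(0)=-2M$. Take the origin as a prototype with label 0. Take its reflection in each hyperplane $g_{j,i}=-1/2$ as a prototype with label 1. A Boolean input is strictly closer to this reflection than to the origin if $g_{j,i}\ge0$, and strictly farther otherwise. These $sm+1$ prototypes therefore represent $F_b$.

(b) Let $W=2^e$. Split each value into its $b-e$ high bits and its $e$ low bits. Then $v\ge w$ holds exactly when one of the following does:

- for some string $\pi$ of length less than $b-e$, the value $v$ begins with $\pi1$ and $w$ begins with $\pi0$;
- for some string $\pi$ of length $b-e$, both values begin with $\pi$, and $v^{\rm low}\ge w^{\rm low}$.

There are fewer than $2\cdot2^b/W$ cases. For each pair $(j,i)$ and each case, add the requirements $\alpha_{j,i}=\beta_{j,i}=1$. Let $V(z)$ be the affine function counting how many prescribed bits are violated.

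A case of the first kind is the halfspace $-V\ge0$. A case of the second kind is the halfspace
$$v_j^{\rm low}-w_j^{\rm low}-WV\ge0,$$
because $|v_j^{\rm low}-w_j^{\rm low}|<W$. All these halfspaces have weight $W$, and there are at most $2sm\,2^b/W\le n2^b/W$ of them.

(c) A union of halfspaces $\{g\ge0\}$ with integer coefficients is represented by the scores $2g+1$ with label 1, together with the score 0 with label 0. Apply Theorem 2 to the unions from (b). For $W=2^b$ there are $O(n)$ scores, with coefficients of size $O(2^b)$. For $W=1$ there are $O(n2^b)$ scores, with coefficients of size $O(b)$. ∎

### A.4 Proof of Lemma 2: Positive Rectangles

Let $A^*$ be the set of rows occurring in ordered pairs of $A\times B$. Partition $\Omega^s$ into *diagonals*: two rows lie on the same diagonal if they have the same positions and their value vectors differ by a multiple of $(1,\dots,1)$.

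Suppose distinct rows $x,x'\in A^*$ lie on one diagonal, with $x'$ having the smaller values. Choose $y\in B$ such that $(x,y)$ is ordered. In every block where the positions of $x'$ and $y$ agree,
$$\mathrm{val}(x'_j)<\mathrm{val}(x_j)\le\mathrm{val}(y_j).$$
Thus $(x',y)\in A\times B$ is ordered and has $F_b(x',y)=0$, a contradiction.

So $A^*$ meets each diagonal at most once. Each diagonal has exactly one row whose smallest value is 0. By a union bound over the blocks, such rows have measure at most $s/M$. Hence $\mu(A^*)\le s/M$. ∎

### A.5 Proof of Lemma 3: Poor Rows

Let $[\kappa]$ denote the set of all rows extending $\kappa$. For $t=0,\dots,\lceil s/4\rceil$, we construct a family $\mathcal K_t$ of patterns, each assigning at most $2t$ blocks, such that
$$\mathrm{Poor}(A)\subseteq\bigcup_{\kappa\in\mathcal K_t}[\kappa],\qquad \sum_{\kappa\in\mathcal K_t}\mu([\kappa])\le(3/4)^t. \tag{3}$$
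The family $\mathcal K_0$ consists of the empty pattern.

Suppose $t<\lceil s/4\rceil$, so that $2t<s/2$. Discard from $\mathcal K_t$ every pattern that no element of $\mathrm{Poor}(A)$ extends. A remaining pattern $\kappa$ is not rich, and it assigns fewer than $s/2$ blocks. There is therefore a block $j\notin\mathrm{dom}\,\kappa$ such that
$$\kappa_\omega=\kappa\cup\{j\mapsto\omega\}$$
fails to be free for a fraction $\theta\ge1/2$ of the symbols $\omega$. Replace $\kappa$ by the following patterns, for each $\omega\in\Omega$.

- If $\kappa_\omega$ is free, use $\kappa_\omega$ itself.
- If $\kappa_\omega$ is not free, choose $q\in[m]^s$ witnessing this. Every $x\in A\cap[\kappa_\omega]$ then has $\mathrm{pos}(x_i)=q_i$ for some $i\notin\mathrm{dom}\,\kappa_\omega$. Use the patterns $\kappa_\omega\cup\{i\mapsto(q_i,v)\}$, for all $i\notin\mathrm{dom}\,\kappa_\omega$ and all values $v$. Their measures sum to at most $(s/m)\,\mu([\kappa_\omega])=\mu([\kappa_\omega])/2$.

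The new patterns cover $A\cap[\kappa]$, and each assigns at most two more blocks than $\kappa$. Their measures sum to at most
$$(1-\theta+\theta/2)\,\mu([\kappa])\le\tfrac34\,\mu([\kappa]).$$
This establishes (3) for $t+1$.

At the last step, (3) gives $\mu(\mathrm{Poor}(A))\le(3/4)^{s/4}$. Finally, $s=10b$ and $(3/4)^{5/2}<1/2$, so this bound is at most $2^{-b}$. ∎

### A.6 Proof of Lemma 4: Negative Rectangles

Suppose $(x,y)\in A\times B$ is ordered, $x$ extends a pattern $\kappa$ rich for $A$, and $y$ extends a pattern $\lambda$ rich for $B$. Let $I=\mathrm{dom}\,\kappa$ and $J=\mathrm{dom}\,\lambda$.

Both sets have size less than $s/2$, so some block $j$ lies outside $I\cup J$. By richness, some symbol $\omega$ makes $\kappa\cup\{j\mapsto\omega\}$ free for $A$ and also makes $\lambda\cup\{j\mapsto\omega\}$ free for $B$.

We apply freeness twice.

1. Choose $x'\in A$ extending $\kappa\cup\{j\mapsto\omega\}$, with $\mathrm{pos}(x'_i)\ne\mathrm{pos}(y_i)$ for all $i\notin I\cup\{j\}$.
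2. Choose $y'\in B$ extending $\lambda\cup\{j\mapsto\omega\}$, with $\mathrm{pos}(y'_i)\ne\mathrm{pos}(x'_i)$ for all $i\notin J\cup\{j\}$.

Consider a block $i\ne j$.

- If $i\notin J$, the positions of $x'_i$ and $y'_i$ differ by the second choice.
- If $i\in J\setminus I$, then $y'_i=y_i$, and the positions differ by the first choice.
- If $i\in I\cap J$, then $(x'_i,y'_i)=(x_i,y_i)$, which satisfies the ordering condition.

In block $j$ we have $x'_j=y'_j=\omega$. Thus $(x',y')\in A\times B$ is ordered, and (2) gives $F_b(x',y')=1$. This contradicts the hypothesis. ∎

### A.7 Proof of Theorem 3: Rectangle Lists

Restrict the list to $\Omega^s\times\Omega^s$, and call its rectangles $Q_1,\dots,Q_\ell$. We construct decreasing sets $X_t,Y_t\subseteq\Omega^s$ with two properties:

1. No ordered pair in $X_t\times Y_t$ lies in $Q_1\cup\dots\cup Q_t$.
2. $\mu(\Omega^s\setminus X_t)+\mu(\Omega^s\setminus Y_t)\le ts/M$.

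Start with $X_0=Y_0=\Omega^s$. Given $X_t$ and $Y_t$, write
$$A\times B=Q_{t+1}\cap(X_t\times Y_t).$$
By property 1, $Q_{t+1}$ is the first rectangle containing any ordered pair of $A\times B$. All such pairs therefore have its label.

If that label is 1, delete from $X_t$ the rows given by Lemma 2. They have measure at most $s/M$.

If it is 0, delete $\mathrm{Poor}(A)$ from $X_t$ and $\mathrm{Poor}(B)$ from $Y_t$. By Lemma 4, this removes every ordered pair of $A\times B$. By Lemma 3, the deleted measure is at most $2/M\le s/M$.

In both cases, the two properties hold at step $t+1$.

The rectangles cover all pairs, so $X_\ell\times Y_\ell$ contains no ordered pair. Every pair $(x,x)$ is ordered, so $X_\ell\cap Y_\ell=\emptyset$. Property 2 now gives $1\le\ell s/M$. ∎

### A.8 Proof of Theorem 4 and Corollary 2: Separations

For a PD with $R$ cells, Lemma 1 and Theorem 3 give $R(nW)^2\ge2^b/s$. Since $s\le n$, part (a) follows. Setting $W=4^p$ gives part (b). For a decision list of length $\ell$, they give $2\ell nW\ge2^b/s$. Since $2s\le n$, part (c) follows.

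Pad $F_b$ with unused variables to obtain a function family for all sufficiently large input lengths. Fixing those variables in a PD or decision list does not increase its size or weight.

By Proposition 1, this family belongs to $\mathsf{LDL}$ and to $\mathsf{mpPTF}(\infty)$. By Theorem 4, it belongs to neither $\widehat{\mathsf{LDL}}$ nor $\mathsf{mpPTF}(\mathrm{poly})$. Theorem 1 gives the third separation. ∎

### A.9 Proof of Proposition 2: Summed Centroids

(a) For each choice of one piece from each unit, form the sum of the chosen scores. At every Boolean input, the unique largest sum is the one formed by the winning pieces. Label each sum that wins somewhere by the value of $F_b$ it determines, and label the others arbitrarily. This gives a PD with $R^K$ cells and weight $KW$ that represents $F_b$. Apply Theorem 4(a).

(b) For each set of $k$ prototypes, sum their scores from Section 3. The unique largest sum belongs to the $k$ nearest prototypes. Labeling as in (a) gives a PD with at most $N^k$ cells and weight $k4^p$. Apply Theorem 4(a). ∎

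### A.10 Proof of Theorem 5: Subdivisions

The offsets are arbitrary reals and the cube is finite. We may therefore perturb the offsets to remove all ties while respecting the priorities.

Put $\Gamma=(2nW)^2$ and $\gamma=1+\log\Gamma$. We show by induction on the tree that a subdivision with $N$ leaves has a rectangle list of length at most $N^\gamma$. A single leaf needs one rectangle.

At an internal node, let the children have $N_1\ge N_2\ge\cdots$ leaves. Subtract the score of child 1 from all scores. The partition is unchanged, the weight is at most $2W$, and child 1 now has score zero.

For each child $r\ge2$, form the at most $\Gamma$ level-set rectangles of Section A.2. Keep those of positive height, and sort all kept rectangles by decreasing height. An input sent to child 1 lies in none of them. For any other input, the first rectangle containing it belongs to the child that receives it.

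Replace each kept rectangle by its intersections with the rectangles in that child's list, preserving their order and labels. Then append the list for child 1. The resulting list is correct, and its length is at most
$$N_1^\gamma+\Gamma\sum_{r\ge2}N_r^\gamma .$$
For $r\ge2$ we have $N_r\le N/2$, so $\Gamma N_r^{\gamma-1}=(2N_r)^{\gamma-1}\le N^{\gamma-1}$. The length is therefore at most $N^{\gamma-1}\sum_rN_r=N^\gamma$.

Theorem 3 now gives $N^\gamma\ge2^b/s$, as claimed. ∎
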